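# Reinforcement Learning with Action-Triggered Observations: The Price of an Unknown Action-Sequence Feature Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Markov decision processes in which each action $a$ reveals the next state only with probability $\beta_a$. Ryabchenko and Mou proved regret $\widetilde O(\sqrt{d^3H^3K})$ for this problem, where $d$ is the feature dimension, $K$ the number of episodes, and $H=(1-\gamma)^{-1}$ the mean episode length. Their algorithm must be given a feature map over action-sequences, which they estimate from about $K^2$ fully observed transitions. We remove this input. With $A$ actions and $b=\gamma\min_a\beta_a>0$, our fully online algorithm has regret $\widetilde O(\sqrt{d(d+\log A)H^3K/b})$, plus a term polynomial in $d,H,1/b,\log A$ and $\log K$. For constant $b$ and $\log A=O(d)$, this also improves the earlier rate by a factor $\sqrt d$. For large action sets, a lower bound matches the dependence on $d,A,b$ and $K$ up to logarithms. When observation probabilities may vanish, $\widetilde O(\sqrt K)$ regret is still attainable, but the dependence on $A$ necessarily changes from logarithmic to exponential.

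## 1 Introduction

In many control problems the state is seen only occasionally, and the controller's actions determine how often. Ryabchenko and Mou [1] model this by Action-Triggered Sporadically Traceable Markov Decision Processes (ATST-MDPs). Between two observations the agent follows a fixed sequence of actions. Under the linear MDP assumption, the value of such a sequence is linear in an *action-sequence feature map* $\psi$.

This map depends on the unknown dynamics. The main theorem of [1] (Theorem 5.1 there) assumes a uniformly $\epsilon$-accurate estimate of $\psi$ and gives regret
$$\widetilde O\big(\sqrt{d^3H^3K}+d^2H^2+\epsilon\sqrt{d^2H^5K^3}\big).$$
To control the last term, the authors use $\widetilde O(K^2d^4H^4)$ independent, fully observed transitions from a distribution covering all feature directions. This is far more data than the $K$ episodes contain. They leave online learning without such data as an open question.

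The map $\psi$ involves one unknown $d\times d$ matrix per action, so one might expect the cost of learning it to be polynomial in $A$. We show that the cost is logarithmic in $A$ if every action can trigger an observation. Otherwise it can be exponential in $A$.

**Contributions.**

- We construct confidence sets for action-sequence values from the agent's own observations. They use estimated belief features as instruments, so that estimation errors do not accumulate along a sequence (Section 3).
- We prove regret $\widetilde O(\sqrt{d(d+\log A)H^3K/b})$, up to a lower-order term. This needs no estimate of $\psi$, no exploratory data, and no coverage assumption (Theorem 4.1).
- For $\beta_a\equiv\beta$, we prove the lower bound $\Omega(H\sqrt{dK\min\{\beta^{-1}\log A,\,A^{1/4}\}})$. For large action sets, only a factor $\widetilde O(\sqrt H)$ separates the two bounds (Theorem 4.2).
- For arbitrary observation probabilities, we prove regret $(H\log(HK))^{O(Ad^2)}\sqrt K$. A factor $2^{\Omega(A)}$ is unavoidable even for constant $d$ and $H$ (Section 5).

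**Related work.** The closest work is [1], whose model and action-sequence formulation we adopt. For fully observed linear MDPs, the factor $d^{3/2}$ of [2] was reduced to $d$ in [3, 4]. Those methods need the features of the executed actions, which are unknown here. Chen et al. [5] treat missing observations in tabular MDPs, with regret polynomial in the numbers of states and actions. Zhuo, Gupta and Nagarajan [6] prove regret exponential in the horizon when the learner sees only total rewards. Our exponential lower bound also hides an action sequence, but its dynamics are stationary and its mean horizon is constant. The factor $\sqrt{\beta^{-1}\log A}$ is familiar from label-efficient prediction [7].

We borrow several tools: optimism at the initial state [3], exploration of unknown states [8], uncertainty weights [9], reference values frozen state by state [10], and rare updates [11]. Instrumental variables are a classical treatment of noisy regressors, and were used in reinforcement learning in [12, 13]. Our instruments and the analysis of their error along action-sequences are specific to the present problem.

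## 2 Problem Setting

**Linear ATST-MDPs.** The state space $\mathcal S$ is measurable and the action space $\mathcal A$ has $A$ elements. As in [1, 2], the transition kernel and the deterministic reward satisfy
$$\mathbb P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot),\qquad r(s,a)=\phi(s,a)^\top\theta\in[0,1].$$
Here $\phi(s,a)\in\mathbb R^d$, $\|\phi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$, and $\mu$ is a vector of signed measures with $\||\mu|(\mathcal S)\|\le\sqrt d$. The agent knows $\phi$, $\gamma\in(0,1)$ and $(\beta_a)_{a\in\mathcal A}$. It knows neither $\mu$ nor $\theta$.

A *model* $m=(\mu^m,\theta^m)$ is any pair that satisfies these conditions with the given $\phi$. The true model is denoted by $\star$.

**Episodic protocol.** In episode $k$, an adaptive adversary reveals an initial state $s_1^k$, and the agent chooses a policy $\pi^k$. A policy acts on the last observed state and the actions taken since. After action $a$, the episode terminates with probability $1-\gamma$. Otherwise, with probability $\beta_a$, a *data-burst* reveals the new state. The accumulated reward is revealed at data-bursts and at termination.

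Let $V^\pi$ be the expected total reward of $\pi$, and let $V^*$ be its maximum over policies, which exists by [1, Theorem 3.1]. The regret is
$$\mathcal R_K=\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big).$$
The feedback and benchmark are those of [1]. The only difference in protocol is that $\pi^k$ may depend on the revealed initial state.

**Notation.** We write $H=(1-\gamma)^{-1}$, $b=\gamma\min_a\beta_a$, $\mu f=\int f\,d\mu$, $\|x\|_M^2=x^\top Mx$, and $\mathrm{clip}(t)=\max\{-1,\min\{t,1\}\}$. The set
$$\mathcal W=\{w:\ \|w\|\le\sqrt d,\ \ \sup\nolimits_{s,a}|\phi(s,a)^\top w|\le1\}$$
is compact, convex and symmetric. It contains $\theta^m$ and $\mu^mf$ for every model $m$ and every $|f|\le1$. Data-dependent selections are taken to be measurable, which is automatic for countable $\mathcal S$.

## 3 Instruments Enable Online Estimation

In this section and in Theorem 4.1 we assume $b>0$. Given a failure probability $\delta$ and a sufficiently large absolute constant $c_0$, set
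$$\bar d=d+\log A,\qquad \iota=c_0\log\frac{2\bar dHK}{b\delta},\qquad \rho=\sqrt{\bar d\iota/b},\qquad Z=H\rho^2,$$
$$\zeta=Z^{-5},\qquad \eta_1=Z^{-7},\qquad \eta_2=Z^{-17},\qquad \alpha=Z^{-39}.$$

### 3.1 Segments and Action-Sequence Values

At an observed state $s$, a policy commits to a *plan* $\mathbf a\in\mathcal A^{\mathbb N}$. A *segment* consists of the rounds until the next data-burst or termination. If action number $T$ triggers the data-burst, let $s'$ be the revealed state. At termination set $T=\infty$ and $s'=\bot$. All functions vanish at $\bot$.

The probabilities of executing action number $n$, and of $T=n$, are
$$q_n=\gamma^{n-1}\prod_{h<n}(1-\beta_{a_h}),\qquad p_n=\gamma\beta_{a_n}q_n.$$
They satisfy
$$q_{n+h}\le\gamma^hq_n,\qquad p_n\ge bq_n,\qquad \sum_nq_n/H+\sum_np_n=1.\tag{1}$$

Let $S_1=s,S_2,\ldots$ be the states obtained by playing $\mathbf a$ forever. They are independent of $T$, and $s'=S_{T+1}$. For a model $m$ and $v\in\mathcal W$, define
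$$\phi_n^m=\mathbb E^m\phi(S_n,a_n),\qquad \chi^m=\sum_np_n\phi^m_n,\qquad Q_{m,v}(s,\mathbf a)=\sum_n(\phi_n^m)^\top\Big(\frac{q_n}{H}\theta^m+p_nv\Big).$$
We omit the superscript for the true model. By (1), $|Q_{m,v}|\le1$.

If $R$ is the reward of the segment, then $Q_{\star,\mu V}(s,\mathbf a)=\mathbb E[R/H+V(s')]$. Taking the plan of an optimal policy gives
$$V^*(s)/H\le\sup_{\mathbf a}Q_{\star,\mu V^*/H}(s,\mathbf a).\tag{2}$$

To evaluate plans, it suffices to estimate $\mu f$ on the class
$$\mathcal F=\{\mathrm{clip}(\phi(\cdot,a)^\top w):\ a\in\mathcal A,\ \|w\|\le\sqrt K/\eta_2\},$$
whose metric entropy is $\widetilde O(d+\log A)$.

**Lemma 3.1 (Simulation).** *Fix $s,\mathbf a,m$. Suppose $|\phi_n^\top\Delta|\le\varepsilon_n$ for all $n$ and all $\Delta\in\{\theta^m-\theta\}\cup\{(\mu^m-\mu)f:f\in\mathcal F\}$. Then, for $f\in\mathcal F$ and $v\in\mathcal W$,*
$$|\mathbb E^mf(S_n)-\mathbb Ef(S_n)|\le\sum_{h<n}\varepsilon_h,\qquad |Q_{m,v}-Q_{\star,v}|(s,\mathbf a)\le\sum_nq_n\varepsilon_n.$$

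The proof is in Appendix A.

### 3.2 Moment Equations

Index segments chronologically by $i$, and let $\mathbb E_i$ condition on the past together with $(s_i,\mathbf a_i)$. The feature $\phi_{i,1}$ is known, but the later features $\phi_{i,n}$ are not. However, a data-burst after action $n$ provides both a noisy response for $\phi_{i,n}$ and a noisy copy of $\phi_{i,n+1}$.

Given vectors $\tilde z_{i,n}$ fixed at the start of the segment, with $\|\tilde z_{i,n}\|\le q_{i,n}$, put
$$y_i(f)=\frac{\tilde z_{i,T_i}f(s_i')}{p_{i,T_i}},\qquad \widehat G_i=\tilde z_{i,1}\phi_{i,1}^\top+\frac{\tilde z_{i,T_i+1}\,\phi(s'_i,a_{i,T_i+1})^\top}{p_{i,T_i}}.$$
Both fractions are zero at termination. Summing over the values of $T_i$ gives
$$\mathbb E_i\widehat G_i=G_i:=\sum_n\tilde z_{i,n}\phi_{i,n}^\top,\qquad \mathbb E_iy_i(f)=G_i\,\mu f.\tag{3}$$
These equations hold for any instruments $\tilde z_{i,n}$. We next choose instruments that make them informative.

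### 3.3 Instruments and Confidence Sets

Episodes are grouped into epochs. Let $j(i)$ be the epoch of segment $i$, and write $i\prec j$ if $j(i)<j$. At the start of epoch $j$, form
$$\Sigma_j=\frac IK+\sum_{i\prec j:\,T_i=1}\phi_{i,1}\phi_{i,1}^\top,\qquad \Lambda_j=I+\sum_{i\prec j}\sum_n\tilde z_{i,n}z_{i,n}^\top,$$
using the vectors (5) from earlier epochs. For a sequence $\mathbf f=(f_1,f_2,\ldots)$ of functions indexed by epochs, let $\mathcal Y_j(\mathbf f,r)$ be the set of $w\in\mathcal W$ such that
$$\Big\|\sum_{i\prec j:\,T_i=1}\phi_{i,1}\big(f_{j(i)}(s_i')-\phi_{i,1}^\top w\big)\Big\|_{\Sigma_j^{-1}}\le r,\qquad \Big\|\sum_{i\prec j}\big(y_i(f_{j(i)})-\widehat G_iw\big)\Big\|_{\Lambda_j^{-1}}\le3\rho.\tag{4}$$
A single function is treated as a constant sequence.

Let $\mathcal C_0$ contain all models. The set $\mathcal C_j$ consists of the models $m\in\mathcal C_{j-1}$ that meet two conditions:

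- $\mu^mf\in\mathcal Y_j(f,\rho)$ for all $f\in\mathcal F$;
- $\phi_{i,1}^\top\theta^m$ equals the observed reward for all $i\prec j$ with $T_i=1$.

If there is no such model, keep $\mathcal C_j=\mathcal C_{j-1}$. Fix any $m_j\in\mathcal C_j$.

Write the spectral decomposition $\Sigma_j=\sum_l\sigma_l^2o_lo_l^\top$, and define the clipped features
$$\bar\phi_j(s,a)=\sum_{l=1}^d\eta_2\sigma_l\,\mathrm{clip}\Big(\frac{o_l^\top\phi(s,a)}{\eta_2\sigma_l}\Big)o_l.$$
Then $\|\bar\phi_j\|\le1$. Moreover, $\bar\phi_j(s,a)=\phi(s,a)$ whenever
$$g_j(s):=\max_{a'}\|\phi(s,a')\|_{\Sigma_j^{-1}}\le\eta_2.$$
For a segment $i$ of epoch $j$, set
$$z_{i,n}=\mathbb E^{m_j}\bar\phi_j(S_{i,n},a_{i,n}),\qquad \ell_{i,n}=\|z_{i,n}\|_{\Lambda_j^{-1}}\le1,\qquad \tilde z_{i,n}=q_{i,n}\min\{1,\alpha/\ell_{i,n}\}\,z_{i,n}.\tag{5}$$

The error of $m_j$ enters the instruments, and the error of the instruments enters later confidence sets. Clipping makes this feedback a contraction. Appendix B.5 proves this, and it is the central step of the analysis.

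## 4 Episodic Learning and Regret Analysis

### 4.1 Optimistic Planning with Frozen References

The *width* of a plan in epoch $j$ is
$$W_j(s,\mathbf a)=\sup_{m,m'\in\mathcal C_j,\ v\in\mathcal W}|Q_{m,v}-Q_{m',v}|(s,\mathbf a).$$
The sets of *certified* states $\mathcal S_j=\{s:\sup_{\mathbf a}W_j(s,\mathbf a)\le\zeta\}$ increase with $j$. Let $j_s$ be the first epoch in which $s$ is certified. For $v\in\mathcal W$ and $s\in\mathcal S_j$, define
$$V_{j,v}(s)=\max_{\mathbf a}\sup_{m\in\mathcal C_j}Q_{m,v}(s,\mathbf a),\qquad U_{j,v}(s)=V_{j_s,v}(s).$$
Both functions equal $1$ on $\mathcal S\setminus\mathcal S_j$, and both are $1$-Lipschitz in $v$. Since the confidence sets are nested, $D_{j,v}=V_{j,v}-U_{j,v}$ satisfies $|D_{j,v}|\le\zeta$.

The function $V_{j,v}$ depends on estimates for all $A$ actions, so a direct covering argument would lose the logarithmic dependence on $A$. We therefore estimate its two parts separately. The reference $\mathbf U_v=(U_{j,v})_j$ never changes at a certified state, and we estimate it from all the data through (4). The remainder is small, and the current epoch suffices to estimate it.

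For episode $k$ in epoch $j$, let $I_k$ be the set of segments in earlier episodes of that epoch. Write $W_i=W_{j(i)}(s_i,\mathbf a_i)$, $\hat\chi_i=\chi^{m_{j(i)}}(s_i,\mathbf a_i)$ and $\omega_i=\min\{1,\alpha/W_i\}$. Put
$$\Omega_k=I+\sum_{i\in I_k}\omega_i\hat\chi_i\hat\chi_i^\top,\qquad \hat u_k(v)=\Omega_k^{-1}\sum_{i\in I_k}\omega_i\hat\chi_iD_{j,v}(s'_i).$$
Call $v\in\mathcal W$ *feasible* if $v=w+u$ with
$$w\in\mathcal Y_j(\mathbf U_v,Z^{12}),\qquad \|u-\hat u_k(v)\|_{\Omega_k}\le Z^{-2}.\tag{6}$$

**Algorithm 1 (ATST-IV).** Start in epoch $j=1$. In each episode $k$:

1. Choose a feasible $v_k$ maximizing $V_{j,v}(s_1^k)$. If none exists, take $v_k=0$.
2. At each observed state $s$, apply the first rule whose condition holds.
   - **(R1)** If $g_j(s)>\eta_1$, *probe*: play a plan whose first action attains $g_j(s)$.
   - **(R2)** If $s\notin\mathcal S_j$, play a plan with $W_j(s,\mathbf a)>\zeta$.
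   - **(R3)** If $g_j(s)>\eta_2$, probe.
   - **(R4)** Otherwise, play a plan attaining $V_{j,v_k}(s)$.
3. After the episode, begin a new epoch if either of these sums has reached $1$:
$$\sum_{i:\,j(i)=j}\sum_nq_{i,n}\ell_{i,n}\min\{\ell_{i,n},\alpha\},\qquad \sum_{i:\,j(i)=j,\,T_i=1}\|\phi_{i,1}\|^2_{\Sigma_j^{-1}}.$$

The maximum over $v$ exists because the feasible set is compact. Plans sharing their first $n$ actions have values within $2\gamma^n$, so the maximum over the compact space $\mathcal A^{\mathbb N}$ also exists.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Regret of Algorithm 1).** *There is an absolute constant $C$ such that, in every linear ATST-MDP with $b>0$, with probability at least $1-\delta$,*
$$\mathcal R_K\le C\iota\sqrt{\frac{d(d+\log A)H^3K}{b}}+\Big(\frac{(d+\log A)H\iota}{b}\Big)^{43}.$$

The proof is in Appendix B. The second term is polylogarithmic in both $K$ and $A$, and we have not optimized its exponent. Up to logarithms, the first term is smaller than the rate of [1] whenever $d+\log A<bd^2$.

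When $\psi$ is supplied, the bound of [1] involves neither $A$ nor $b$. Without $\psi$, both must appear.

**Theorem 4.2 (Lower bound).** *There are absolute constants $c_1,A_0>0$ such that the following holds. Let $d\ge2$, $A\ge A_0$, $\gamma\ge1/2$ and $\beta\in[0,1/2]$. Put $\lambda=\min\{\beta^{-1}\log A,\,A^{1/4}\}$ and let $K\ge2d\lambda$. For every algorithm, some linear ATST-MDP with $\beta_a\equiv\beta$ and some fixed sequence of initial states give*
$$\mathbb E\mathcal R_K\ge c_1H\sqrt{d\lambda K}.$$

The proof is in Appendix C. Suppose in addition that $\log A\ge d$ and $A^{1/4}\ge\beta^{-1}\log A$. For fixed $\gamma$ and $K\ge\mathrm{poly}(\log A,1/\beta)$, the minimax regret is then $\sqrt{dK\log A/\beta}$, up to factors logarithmic in $K$, $1/\beta$ and $\log A$.

## 5 Actions That Never Trigger Observations

We now allow arbitrary observation probabilities, including $\beta_a\equiv0$. Up to logarithms, the rate in $K$ is unchanged.

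**Theorem 5.1.** *Let $L=\lceil H\log(8HK/\delta)\rceil$. There are an absolute constant $C$ and a fully online algorithm such that, in every linear ATST-MDP, with probability at least $1-\delta$,*
$$\mathcal R_K\le L^{CAd^2}\sqrt K.$$

The exponential dependence on $A$ cannot be removed.

**Theorem 5.2.** *Let $d=16$, $\gamma=1/2$, $\beta_a\equiv0$, $A=4n+1$ with $n\ge1$, and $K\ge16^A$. For every algorithm, some linear ATST-MDP with these parameters gives*
$$\mathbb E\mathcal R_K\ge2^{-7}\,2^{(A-1)/8}\sqrt K.$$

Both proofs are in Appendix D. Taking $K=16^A$ gives regret $\Omega(K^{17/32})$ with $O(\log K)$ actions. Hence no bound of the form $\mathrm{poly}(d,H,A,\log K)\sqrt K$ holds for all observation probabilities.

## 6 Discussion and Future Work

Square-root regret in linear ATST-MDPs does not require the action-sequence feature map. If every action can trigger an observation, the online rate is logarithmic in $A$, and for large action sets we have determined it in every parameter except $H$.

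Several questions remain. Theorems 4.1 and 4.2 differ by $\sqrt H$, and they need not match for small action sets. The additive term in Theorem 4.1 is large, so the improvement in rate over [1] applies only for large $K$. Our algorithms use the values $\beta_a$, and Algorithm 1 uses the fact that rewards are deterministic. Finally, the results are statistical: Algorithm 1 optimizes over confidence sets as well as over action-sequences, and we do not claim an efficient implementation.

## A Action-Sequence Values: Proofs

**Proof of Lemma 3.1.** Put $f_n=f$ and $f_h=\phi(\cdot,a_h)^\top\mu^mf_{h+1}$ for $h<n$. Each $f_h$ belongs to $\mathcal F$, because $\mu^mf_{h+1}\in\mathcal W$. We have $f_1(s)=\mathbb E^mf(S_n)$ and
$$\mathbb Ef_h(S_h)-\mathbb Ef_{h+1}(S_{h+1})=\phi_h^\top(\mu^m-\mu)f_{h+1}.$$
Summing over $h<n$ proves the first claim.

Next let $F_n^m=Q_{m,v}(\cdot,(a_n,a_{n+1},\ldots))$. Then
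$$F_n^m=\phi(\cdot,a_n)^\top\big[\theta^m/H+\gamma\beta_{a_n}v+\gamma(1-\beta_{a_n})\mu^mF^m_{n+1}\big].$$
The bracket is a convex combination of points of $\mathcal W$, so $F_n^m\in\mathcal F$. Hence $x_n=\mathbb E(F_n^m-F_n^\star)(S_n)$ satisfies $|x_n|\le\varepsilon_n+\gamma(1-\beta_{a_n})|x_{n+1}|$. Iterating proves the second claim. ∎

## B Episodic Learning: Proofs

Put $L=\lceil H\log(8K/\delta)\rceil$ and $\Gamma=d\iota$. Taking $c_0$ large makes $\iota$ exceed any fixed multiple of $\log(KZ/\delta)$, and makes $\rho$ and $Z$ exceed any absolute constant. We often use
$$\sqrt d\le\rho,\qquad \max\{L,\ \Gamma/b,\ H\rho\}\le Z.$$
For an array $x=(x_{i,n})$, write $\|x\|_1=\sum q_{i,n}|x_{i,n}|$ and $\|x\|_2^2=\sum q_{i,n}x_{i,n}^2$. The standard facts we use are collected in Section B.6.

### B.1 Some Technical Lemmas

The first lemma reduces regret to Bellman residuals. It holds for any integer $L\ge1$.

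**Lemma B.1 (Residuals).** *Suppose $V_k:\mathcal S\to[-1,1]$ is fixed together with $\pi^k$. For a segment $i$ of episode $k$, let $\tau_i=V_k(s_i)-Q_{\star,\mu V_k}(s_i,\mathbf a_i)$. With probability at least $1-\delta/8$,*
$$\sum_k\big(V_k(s_1^k)-V^{\pi^k}(s_1^k)/H\big)\le2\sum_i\tau_i^++8L\log(8/\delta)+2K\gamma^L.$$

*Proof.* The difference $F=V_k-V^{\pi^k}/H$ satisfies $F(s_i)=\tau_i+\mathbb E_iF(s'_i)$. Let $X_k\in[0,2L]$ be the sum of $\tau_i^+$ over the first $L$ segments of episode $k$. Iterating shows that $F(s_1^k)$ is at most the conditional mean of $X_k$ plus $2\gamma^L$. Apply Fact B.7(ii). ∎

**Lemma B.2 (Concentration).** *With probability at least $1-\delta/2$, the following statements hold. We call this event $\mathcal E$.*

*(a) Every episode has at most $L$ rounds. In particular, there are at most $KL$ segments.*

*(b) For each of the six sequences of events $E_i$ used in Section B.4, $\sum_i\mathbb P_i(E_i)\le2\sum_i\mathbb I(E_i)+\iota$.*

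*(c) For every epoch $j$, every $w\in\mathcal W$, and every $\mathbf f\in\mathcal F\cup\{\mathbf U_v:v\in\mathcal W\}$,*
$$\Big\|\sum_{i\prec j:\,T_i=1}\phi_{i,1}\big(f_{j(i)}(s'_i)-\phi_{i,1}^\top\mu f_{j(i)}\big)\Big\|_{\Sigma_j^{-1}}\le\rho,$$
$$\Big\|\sum_{i\prec j}\big(y_i(f_{j(i)})-G_i\mu f_{j(i)}\big)\Big\|_{\Lambda_j^{-1}}\le\rho,\qquad \Big\|\sum_{i\prec j}(\widehat G_i-G_i)w\Big\|_{\Lambda_j^{-1}}\le\rho.$$

*(d) For every episode $k$, with epoch $j$, and every $v\in\mathcal W$,*
$$\Big\|\sum_{i\in I_k}\omega_i\hat\chi_i\big(D_{j,v}(s_i')-\chi_i^\top\mu D_{j,v}\big)\Big\|_{\Omega_k^{-1}}\le\zeta\rho.$$

We record three consequences on $\mathcal E$. First, (c) gives $\star\in\mathcal C_j$ for all $j$.

Second, let $\Delta$ be a difference of two points of $\mathcal Y_j(\mathbf f,r)$, with $r\ge\rho$. Subtracting the constraints (4) and using (c) gives
$$\Delta\in2\mathcal W,\qquad \|\Delta\|_{\Sigma_j}\le2r+2\sqrt d\le4r,\qquad \Big\|\sum_{i\prec j}G_i\Delta\Big\|_{\Lambda_j^{-1}}\le8\rho.\tag{7}$$

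Third, the reward constraints give
$$\|\theta^m-\theta\|_{\Sigma_j}\le2\sqrt{d/K}\qquad\text{for }m\in\mathcal C_j.\tag{8}$$

The next lemma bounds the amount of exploration. Under the true model, define
$$c_{i,n}=\mathbb P_i\big(g_{j(i)}(S_{i,n})>\eta_2\big),\qquad c'_{i,n}=\mathbb P_i\big(S_{i,n+1}\notin\mathcal S_{j(i)}\big).$$

**Lemma B.3 (Exploration).** *On $\mathcal E$, there are at most $\Gamma/2$ epochs, and at most $Z^{36}$ segments use (R1)–(R3). Moreover,*
$$\sum_{i,n}q_{i,n}\ell_{i,n}\min\{\ell_{i,n},\alpha\}\le\Gamma,\quad \sum_{i,n}q_{i,n}\le H(2K+\iota),\quad \|c\|_1\le Z^{37},\quad \|c'\|_1\le Z^{23}.$$

To state the main estimate, define
$$\mathcal B_j^0=\{\Delta\in2\mathcal W:\|\Delta\|_{\Sigma_j}\le4Z^{12}\},\qquad \mathcal B_j=\{\Delta\in\mathcal B_j^0:\|\Delta\|_{\Lambda_j}\le11\rho\},$$
$$\varepsilon_{i,n}=\sup_{\Delta\in\mathcal B_{j(i)}}|\phi_{i,n}^\top\Delta|,\qquad e_i=\sum_nq_{i,n}\varepsilon_{i,n}.$$

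**Lemma B.4 (Contraction).** *On $\mathcal E$, the following hold for all epochs $j$ and all $v\in\mathcal W$.*

*(a) $\mu U_{j,v}\in\mathcal Y_j(\mathbf U_v,Z^{12})$.*

*(b) For $m\in\mathcal C_j$, $f\in\mathcal F$ and $w\in\mathcal Y_j(\mathbf U_v,Z^{12})$, the set $\mathcal B_j$ contains $(\mu^m-\mu)f$, $w-\mu U_{j,v}$ and $\theta^m-\theta$.*

*(c) Every segment has $W_i\le2e_i$, and*
$$\sum_ie_i\le17\rho\sqrt{\Gamma HK}+Z^{41},\qquad \sum_i\omega_iW_i^2\le Z^4.$$

### B.2 Proof of Theorem 4.1

Work on $\mathcal E$ and on the event of Lemma B.1 with $V_k=V_{j,v_k}$.

**Estimating the remainder.** We have $(\chi^m)^\top w=(Q_{m,w}-Q_{m,-w})/2$. Since $\star,m_j\in\mathcal C_j$, it follows that
$$|(\hat\chi_i-\chi_i)^\top w|\le W_i\qquad\text{for }w\in\mathcal W.\tag{9}$$
Also $\mu D_{j,v}\in\zeta\mathcal W$. Split the error of the ridge estimate into noise, feature error and regularization. Lemma B.2(d), (9), Fact B.5(i) and Lemma B.4(c) give
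$$\|\hat u_k(v)-\mu D_{j,v}\|_{\Omega_k}\le\zeta\Big(\rho+\sqrt{\textstyle\sum_i\omega_iW_i^2}+\sqrt d\Big)\le Z^{-2}.\tag{10}$$

**Optimism.** Consider the operator $V\mapsto V_{j,\mu V}$ on measurable functions $\mathcal S\to[-1,1]$. For every model $m$,
$$(\chi^m)^\top\mu V=\sum_np_n\,\mathbb E^m\!\int V\,d\mathbb P(\cdot\mid S_n,a_n).$$
This is a positive linear functional of $V$ with mass $\sum_np_n\le\gamma$. The operator is therefore a monotone $\gamma$-contraction. By (2) and $\star\in\mathcal C_j$, it maps $V^*/H$ to a function at least as large. Its fixed point thus satisfies $\bar V\ge V^*/H$.

The vector $\bar v=\mu\bar V$ satisfies $V_{j,\bar v}=\bar V$, so $\bar v=\mu U_{j,\bar v}+\mu D_{j,\bar v}$. It is feasible by Lemma B.4(a) and (10). Hence $V_k(s_1^k)\ge V^*(s_1^k)/H$.

**Bounding the residuals.** Segments that use (R1)–(R3) contribute at most $2Z^{36}$ to $\sum_i\tau_i^+$. For a segment that uses (R4), write $v_k=w+u$ as in (6). The definition of width gives $V_k(s_i)\le Q_{\star,v_k}(s_i,\mathbf a_i)+W_i$. Therefore
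$$\tau_i\le W_i+\chi_i^\top(w-\mu U_{j,v_k})+\chi_i^\top(u-\mu D_{j,v_k}).$$
The second term is at most $e_i$, by Lemma B.4(b) and $p_n\le q_n$. The vector $u-\mu D_{j,v_k}$ lies in $3\mathcal W$ and has $\Omega_k$-norm at most $2Z^{-2}$. Using (9) and $W_i\le2e_i$, we obtain
$$\tau_i\le9e_i+2Z^{-2}\|\hat\chi_i\|_{\Omega_k^{-1}}.$$

Applying Fact B.5(iii) in each epoch gives $\sum_i\omega_i\|\hat\chi_i\|^2_{\Omega_k^{-1}}\le L\Gamma^2\le Z^3$, where $k$ is the episode of $i$. Since $1/\omega_i\le1+\omega_iW_i^2/\alpha^2$, we also have $\sum_i1/\omega_i\le KZ+Z^{82}$. By Cauchy–Schwarz,
$$Z^{-2}\sum_i\|\hat\chi_i\|_{\Omega_k^{-1}}\le\sqrt K+Z^{41}.$$
Consequently $\sum_i\tau_i^+\le155\rho\sqrt{\Gamma HK}+13Z^{41}$. Optimism and Lemma B.1 now give
$$\mathcal R_K\le310H\rho\sqrt{\Gamma HK}+Z^{43},$$
which is the stated bound. ∎

### B.3 Proof of Lemma B.2

Part (a) fails with probability at most $K\gamma^L\le\delta/8$. We give failure probability $\delta/100$ to each of the ten remaining families of inequalities. Part (b) is Fact B.7(ii).

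Take nets of mesh $(KZ)^{-10}$ in the unit ball, in $\mathcal W$, and in the parameter set of $\mathcal F$. For each fixed parameter, the test function of a segment is determined before that segment is played. The test functions are $1$-Lipschitz in their vector parameter, and $D_{j,v}$ is $2$-Lipschitz. A union bound over these nets and over $j\le K$ needs a failure probability $\delta'$ with $\log(1/\delta')\le\bar d\iota/1000$.

For the first inequality of (c), condition additionally on whether $T_i=1$. The noise is then centered and $1$-sub-Gaussian. On the event (a), Fact B.6 gives the bound $\rho/2$ at net points. By Fact B.5(i), passing to an arbitrary parameter costs at most $2\sqrt{KL}(KZ)^{-10}$.

The same argument proves (d). Use covariates $\sqrt{\omega_i}\hat\chi_i$ within epoch $j$ and zero elsewhere. The noise is $\zeta$-sub-Gaussian, and rounding costs at most $4\sqrt{KL}(KZ)^{-10}\le\zeta$.

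For the other two inequalities of (c), fix net points, including a direction $u$ in the unit ball. Let $Y_i$ be either $u^\top y_i(f_{j(i)})$ or $u^\top(\widehat G_i-\tilde z_{i,1}\phi_{i,1}^\top)w$, multiplied by the predictable indicator of $\|u\|_{\Lambda_{j(i)}}\le2$. Since $p_n\ge bq_n\ge bq_{n+1}$, definition (5) gives
$$|Y_i|\le\frac{2\alpha}b,\qquad \mathbb E_iY_i^2\le\frac1b\sum_nu^\top\tilde z_{i,n}z_{i,n}^\top u.$$
If $\|u\|_{\Lambda_j}\le2$, then all indicators with $i\prec j$ equal one, and $\sum_{i\prec j}\mathbb E_iY_i^2\le4/b$. Fact B.7(i) with $t=b\rho/16$ yields
$$\sum_{i\prec j}(Y_i-\mathbb E_iY_i)\le\frac\rho4+\frac{16\log(1/\delta')}{b\rho}\le\frac\rho2.$$
The conditional means are given by (3).

Finally, $\|x\|_{\Lambda_j^{-1}}=\max\{u^\top x:\|u\|_{\Lambda_j}=1\}$. On (a) we have $I\preceq\Lambda_j\preceq(1+KLH)I$. A maximizing $u$ therefore lies in the unit ball, and its nearest net point has $\Lambda_j$-norm at most $2$. Each centered vector summand has norm at most $1/b+H\le Z$ and is $Z$-Lipschitz in its parameter. Rounding thus costs at most $2KLZ(KZ)^{-10}\le\rho/2$. ∎

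### B.4 Proof of Lemma B.3

**Epochs.** By Fact B.5(ii), each completed epoch at least doubles $\det\Lambda_j$ or $\det\Sigma_j$. The number of epochs is therefore at most
$$1+d\log_2(1+KLH)+d\log_2(1+K^2L)\le\Gamma/2.$$
In each epoch, the first sum in step 3 of the algorithm is at most $1+LH\alpha\le2$. This proves the first displayed bound.

Segment $i$ ends by termination with probability $\sum_nq_{i,n}/H$, and there are $K$ terminations. Lemma B.2(b), applied to these events, gives the second bound.

**Probes.** Let $\eta\in\{\eta_1,\eta_2\}$. By step 3, each epoch has at most $\eta^{-2}+L\le2\eta^{-2}$ probes with $g_j(s_i)>\eta$ and $T_i=1$. Each probe has $T_i=1$ with probability at least $b$. By Lemma B.2(b), the number of probes with $g_j(s_i)>\eta$ is at most
$$(2\Gamma\eta^{-2}+\iota)/b\le3Z\eta^{-2}.$$
Thus (R1) is used at most $3Z^{15}$ times, and (R3) at most $3Z^{35}$ times.

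**From observed to hidden states.** Let $\mathcal X_j$ be one of the three families $\{g_j>\eta_1\}$, $\{g_j>\eta_2\}$ and $\mathcal S\setminus\mathcal S_j$. Suppose at most $n_0\ge\iota$ segments start in $\mathcal X_{j(i)}$. Every revealed state starts another segment of the same episode. Hence $p_n\ge bq_n$ and Lemma B.2(b) give
$$\sum_{i,n}q_{i,n}\mathbb P_i(S_{i,n+1}\in\mathcal X_{j(i)})\le\frac1b\sum_i\mathbb P_i(s'_i\in\mathcal X_{j(i)})\le\frac{3n_0}b\le Zn_0.\tag{11}$$
Adding the initial states and using $q_{n+1}\le q_n$ gives
$$\sum_{i,n}q_{i,n}\mathbb P_i(S_{i,n}\in\mathcal X_{j(i)})\le\frac{4n_0}b\le Zn_0.\tag{12}$$

**Certification.** Let $c''_{i,n}=\mathbb P_i(g_{j(i)}(S_{i,n})>\eta_1)$. By (12), $\|c''\|_1\le3Z^{16}$.

For $m\in\mathcal C_{j(i)}$, (7) and (8) show that the vectors $\Delta$ of Lemma 3.1 lie in $2\mathcal W$ and have $\Sigma_{j(i)}$-norm at most $4\rho$. They therefore satisfy $|\phi_{i,n}^\top\Delta|\le4\rho\eta_1+2c''_{i,n}$. Lemma 3.1 gives
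$$W_i\le8H\rho\eta_1+4\sum_nq_{i,n}c''_{i,n}\le\frac\zeta2+4\sum_nq_{i,n}c''_{i,n}.$$
Under (R2) we have $W_i>\zeta$, so this rule is used at most $8\|c''\|_1/\zeta\le24Z^{21}$ times.

Consequently, at most $Z^{22}$ segments start at uncertified states, and at most $Z^{36}$ use (R1)–(R3). The latter include all segments with $g_{j(i)}(s_i)>\eta_2$. Now (11) bounds $\|c'\|_1$, and (12) bounds $\|c\|_1$. ∎

### B.5 Proof of Lemma B.4

**Part (a).** For $i\prec j$, the functions $U_{j(i),v}$ and $U_{j,v}$ agree on $\mathcal S_{j(i)}$. Hence
$$t_{i,n}=\phi_{i,n}^\top\mu(U_{j(i),v}-U_{j,v})\quad\text{satisfies}\quad|t_{i,n}|\le2c'_{i,n}.$$
Take $w=\mu U_{j,v}$ in (4). By Lemma B.2(c), Fact B.5(i) and $q_{i,1}=1$, the first norm is at most
$$\rho+\Big(\sum_it_{i,1}^2\Big)^{1/2}\le\rho+2Z^{23/2}\le Z^{12}.$$
Since $\|\tilde z_{i,n}\|_{\Lambda_j^{-1}}\le\alpha q_{i,n}$, the second norm is at most $2\rho+2\alpha\|c'\|_1\le3\rho$.

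**Part (b).** We use induction on $j$. Assume the claim for all earlier epochs, and restrict arrays to $i\prec j$. For $j=1$ the arrays are empty. Define the error of the instruments by
$$\xi_{i,n}=\sup_{\Delta\in\mathcal B^0_{j(i)}}|(z_{i,n}-\phi_{i,n})^\top\Delta|.$$
Directly from the definitions,
$$\varepsilon_{i,n}\le11\rho\,\ell_{i,n}+\xi_{i,n}.\tag{13}$$

*Step 1: a recursion along the plan.* Fix $\Delta\in\mathcal B^0_{j(i)}$. The function $\bar\phi_{j(i)}(\cdot,a)^\top\Delta$ is a linear combination of $d$ members of $\mathcal F$. The absolute values of its coefficients sum to
$$\eta_2\sum_l\sigma_l|o_l^\top\Delta|\le\eta_2\sqrt d\,\|\Delta\|_{\Sigma_{j(i)}}\le Z^{-4}.\tag{14}$$
By the induction hypothesis and Lemma 3.1, its expectations at $S_{i,n}$ under $m_{j(i)}$ and under $\star$ differ by at most $Z^{-4}\sum_{h<n}\varepsilon_{i,h}$.

Moreover, $(\bar\phi_{j(i)}-\phi)^\top\Delta$ is bounded by $3$ and vanishes where $g_{j(i)}\le\eta_2$. Therefore
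$$\xi_{i,n}\le Z^{-4}\sum_{h<n}\varepsilon_{i,h}+3c_{i,n}.\tag{15}$$

*Step 2: solving the recursion.* Consider the seminorm
$$\|x\|_*=\inf_{x=x'+x''}\big(\|x'\|_2+\alpha\|x''\|_1\big),$$
which is monotone in $|x|$. Since $q_{n+h}\le\gamma^hq_n$, the shift $(x_{i,n})\mapsto(x_{i,n-h})$, padded with zeros, has norm at most $\gamma^{h/2}$ for both $\|\cdot\|_1$ and $\|\cdot\|_2$. The same bound follows for $\|\cdot\|_*$. Thus the partial-sum operator in (15) has norm at most $\sum_{h\ge1}\gamma^{h/2}\le2H$.

By Lemma B.3,
$$\|\ell\,\mathbb I(\ell\le\alpha)\|_2\le\sqrt\Gamma,\qquad \alpha\|\ell\,\mathbb I(\ell>\alpha)\|_1\le\Gamma,\tag{16}$$
so $\|\ell\|_*\le2\Gamma$. Combining (13) and (15) gives
$$\|\xi\|_*\le2HZ^{-4}\big(22\rho\Gamma+\|\xi\|_*\big)+3\alpha Z^{37}\le47Z^{-2}+\tfrac12\|\xi\|_*.$$
The array $\xi$ is bounded, so $\|\xi\|_*$ is finite. Hence
$$\|\xi\|_*\le1/Z.\tag{17}$$

*Step 3: closing the induction.* Let $\Delta$ be $(\mu^m-\mu)f$ or $w-\mu U_{j,v}$. By Lemma B.2(c) or by part (a), respectively, (7) applies. In particular, $\Delta\in\mathcal B_j^0\subseteq\mathcal B^0_{j(i)}$ for all $i\prec j$. We have
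$$\Lambda_j\Delta=\Delta+\sum_{i\prec j}G_i\Delta+\sum_{i\prec j}\sum_n\tilde z_{i,n}(z_{i,n}-\phi_{i,n})^\top\Delta.$$
Taking $\Lambda_j^{-1}$-norms gives
$$\|\Delta\|_{\Lambda_j}\le2\sqrt d+8\rho+\sum_{i\prec j}\sum_nq_{i,n}\min\{\ell_{i,n},\alpha\}\,\xi_{i,n}.$$
The array $\min\{\ell,\alpha\}$ has entries at most $\alpha$ and $\|\cdot\|_2$-norm at most $\sqrt\Gamma$. The last sum is therefore at most $\sqrt\Gamma\,\|\xi\|_*\le1$. This proves $\Delta\in\mathcal B_j$.

For $\Delta=\theta^m-\theta$, (8) gives $\Delta\in\mathcal B_j^0$. The first inequality of (14) then gives $|z_{i,n}^\top\Delta|\le2d\eta_2/\sqrt K$. Hence
$$\|\Delta\|_{\Lambda_j}^2\le4d+4d^2\eta_2^2H(2K+\iota)/K\le4d+1,$$
and again $\Delta\in\mathcal B_j$.

**Part (c).** Part (b) and Lemma 3.1 give $W_i\le2e_i$. Since (b) holds in every epoch, the derivation of (17) applies to the array of all segments. By (13), (16) and (17), we can write $\varepsilon\le\varepsilon'+\varepsilon''$ with nonnegative arrays satisfying
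$$\|\varepsilon'\|_2\le12\rho\sqrt\Gamma,\qquad \alpha\|\varepsilon''\|_1\le12\rho\Gamma.$$
Cauchy–Schwarz gives
$$\sum_ie_i\le12\rho\sqrt{\Gamma H(2K+\iota)}+12\rho\Gamma/\alpha\le17\rho\sqrt{\Gamma HK}+Z^{41}.$$

Define $e_i',e_i''$ from $\varepsilon',\varepsilon''$ as $e_i$ is defined from $\varepsilon$. Since $W_i\le4\max\{e'_i,e''_i\}$,
$$\omega_iW_i^2=W_i\min\{W_i,\alpha\}\le16(e_i')^2+4\alpha e''_i.$$
Using $\sum_nq_{i,n}\le H$, we conclude that $\sum_i\omega_iW_i^2\le16H\|\varepsilon'\|_2^2+4\alpha\|\varepsilon''\|_1\le Z^4$. ∎

### B.6 Basic Facts and Concentration Inequalities

**Fact B.5.** *Let $\Omega\succ0$.*

*(i) If $\Omega\succeq\sum_ix_ix_i^\top$, then $\|\sum_it_ix_i\|^2_{\Omega^{-1}}\le\sum_it_i^2$.*

*(ii) If $B\succeq0$, then $\det(\Omega+B)\ge(1+\operatorname{tr}(\Omega^{-1}B))\det\Omega$.*

*(iii) Let $\Omega_1=I_N$. Obtain $\Omega_{k+1}$ from $\Omega_k$ by adding a batch of at most $L$ matrices $xx^\top$ with $\|x\|\le1$. Then the sum of $\|x\|^2_{\Omega_k^{-1}}$ over $K$ batches is at most $2LN\log(1+KL)$.*

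*Proof.* Part (i) is Cauchy–Schwarz. Part (ii) follows by diagonalizing $\Omega^{-1/2}B\Omega^{-1/2}$. For (iii), apply (ii) and $t\le2L\log(1+t)$ on $[0,L]$, and telescope. ∎

**Fact B.6 ([11, Theorem 1]).** *Let $x_i$ be predictable vectors, and let $\nu_i$ be adapted, conditionally centered and $\sigma$-sub-Gaussian. Put $\Omega_n=\Omega_0+\sum_{i\le n}x_ix_i^\top$ with $\Omega_0\succ0$. With probability at least $1-\delta'$, for all $n$,*
$$\Big\|\sum_{i\le n}x_i\nu_i\Big\|^2_{\Omega_n^{-1}}\le\sigma^2\Big(\log\frac{\det\Omega_n}{\det\Omega_0}+2\log\frac1{\delta'}\Big).$$

**Fact B.7 (Freedman-type bounds).** *For adapted $Y_i$, each statement below holds for all $n$ simultaneously with probability at least $1-\delta'$.*

*(i) If $t>0$ and $t|Y_i|\le1$, then $\sum_{i\le n}(Y_i-\mathbb E_iY_i)\le t\sum_{i\le n}\mathbb E_iY_i^2+t^{-1}\log(1/\delta')$.*

*(ii) If $0\le Y_i\le B$, then $\sum_{i\le n}\mathbb E_iY_i\le2\sum_{i\le n}Y_i+4B\log(1/\delta')$.*

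*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum_i(tY_i-t\mathbb E_iY_i-t^2\mathbb E_iY_i^2)$ is a supermartingale. Ville's inequality gives (i). For (ii), apply (i) to $-Y_i$ with $t=1/(2B)$. ∎

## C Lower Bound: Proof of Theorem 4.2

**Construction.** Let $n=\lfloor K/(d-1)\rfloor\ge\lambda$. For a small absolute constant $c\le1/4$, put
$$p=\frac1{2H},\qquad \epsilon=\frac cH\sqrt{\lambda/n}\le\frac p2.$$
The states are an absorbing state $\dagger$ and the *live* states $(x,y)\in[d-1]\times\{0,1\}^{\mathcal A}$. Each context $x$ has an unknown best action $a_x$. Under the distribution $\nu_a$, the coordinates of $y$ are independent Bernoulli variables, with mean $p-\epsilon$ at coordinate $a$ and mean $p$ elsewhere.

Let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis. Call $a$ *safe* at $(x,y)$ if $y_a=0$. Set $\phi((x,y),a)=\mathbf e_x$ for safe actions, and $\phi=\mathbf e_d$ in all other cases. Set
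$$\mu_x=\delta_x\otimes\nu_{a_x},\qquad \mu_d=\delta_\dagger,\qquad \theta=\sum_{x<d}\mathbf e_x.$$
This is a linear MDP. A safe action earns $1$ and redraws $y$, while an unsafe action ends all rewards.

For each $x$, start $n$ episodes at $(x,\mathbf 0)$. Any remaining episodes have nonnegative regret and are ignored.

**Reduction to counting.** We may assume that the learner plays a safe action at every observed state that has one. Otherwise, replace its action by a safe one and simulate for it the feedback from $\dagger$. This cannot decrease the return.

Call a round *blind* if its state is live and unobserved. Each round is then survived with probability at least $1-p$. The expected number of blind rounds per episode is at least
$$\frac{\gamma(1-\beta)}{1-\gamma(1-p)}\ge\frac H8.$$

Compare with the policy that plays safely at observed states and plays $a_x$ otherwise. Its expected return from a survived round is at least $(1-\gamma(1-p))^{-1}\ge H/2$. Telescoping its value along the learner's trajectory shows that each blind play of an action other than $a_x$ adds at least $\epsilon H/2$ to the expected regret.

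Fix $x$ and the best actions of all other contexts. Let $N_a$ count the blind plays of $a$ in context $x$, and let $P_a$ be the law when $a_x=a$. We will show that
$$\frac1A\sum_a\mathbb E_aN_a\le\frac{nH}{16}.\tag{18}$$
Averaging over all best actions then gives expected regret at least
$$(d-1)\cdot\frac{\epsilon H}2\cdot\frac{nH}{16}=\Omega\big(H\sqrt{d\lambda K}\big).$$

**Two changes of measure.** Episode lengths and burst times do not depend on the actions or on the model. The total length $M$ of the episodes of context $x$ satisfies $\mathbb EM^2\le2n^2H^2$ and $\sum_aN_a\le M$.

Generate these episodes by drawing a full vector $y$ at every burst, whether or not it is used, and only the played coordinate in each blind round. Include these draws, the lengths and the burst times in the transcript. Under $P_0$, all these coordinates have mean $p$. Under $P'_a$, the burst vectors have law $\nu_a$, while the blind coordinates still have mean $p$.

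One burst vector has $\chi^2$-divergence $\kappa=\epsilon^2/(p(1-p))\le4H\epsilon^2$ from its law under $P_0$, and $\kappa H\le1/4$. The number of bursts in an episode is geometric on $\{0,1,\ldots\}$ with mean $\gamma\beta H$. Therefore
$$\mathbb E_0(dP_a'/dP_0)^2=(1-\kappa\gamma\beta H)^{-n}\le e^{2\kappa\beta Hn}\le A^{8c^2}\le\sqrt A.$$
By Cauchy–Schwarz and $\sum_aN_a^2\le M^2$,
$$\frac1A\sum_a\mathbb E'_aN_a\le\sqrt2\,nHA^{-1/4}.$$

The laws $P'_a$ and $P_a$ differ only at blind plays of $a$. The chain rule gives $\mathrm{KL}(P'_a\|P_a)\le8H\epsilon^2\,\mathbb E'_aN_a$, whose average over $a$ is at most $12c^2$. Since $\int(\sqrt{dP_a}-\sqrt{dP'_a})^2\le\mathrm{KL}(P'_a\|P_a)$, Cauchy–Schwarz also gives
$$|\mathbb E_aN_a-\mathbb E'_aN_a|\le\sqrt{4\,\mathbb EM^2\cdot\mathrm{KL}(P'_a\|P_a)}.$$
The left side of (18) is thus at most $nH(\sqrt2A^{-1/4}+10c)$. This proves (18) for small $c$ and large $A_0$. ∎

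## D Arbitrary Observation Probabilities: Proofs

### D.1 Proof of Theorem 5.1

We embed the truncated plan values in a known linear space, and then use optimism at the initial state as in [3].

**A known feature map.** Let $Q^L_{m,v}$ be the sum defining $Q_{m,v}$, restricted to $n\le L$. Then $|Q^L_{m,v}|\le1$ and $|Q^L_{m,v}-Q_{m,v}|\le\gamma^L$. With the action-matrices $M_a=\int\mu^m(ds)\,\phi(s,a)^\top$ of [1],
$$(\phi^m_n)^\top=\phi(s,a_1)^\top M_{a_2}\cdots M_{a_n}.$$
Thus $Q^L_{m,v}$ is linear in $(\theta^m,v)$ and is a polynomial of degree less than $L$ in the $Ad^2$ matrix entries. Its coefficients are known bounded functions of $(s,a_1,\ldots,a_L)$. They span a space of dimension $N\le2dL^{Ad^2}$.

By Auerbach's lemma, this space has a basis of functions with supremum norm $1$ in which every $g$ has coordinates at most $\|g\|_\infty$ in absolute value. Dividing the basis by $\sqrt N$ gives a known map $\Psi$ with $\|\Psi\|\le1$. Every $Q^L_{m,v}$ equals $\Psi^\top x$ for a unique $x$, and $\|x\|\le N$.

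For $\|x\|\le N$, let $V_x(s)=\mathrm{clip}(\max_{\mathbf a}\Psi(s,\mathbf a)^\top x)$. Let $\mathsf Tx$ be the coefficient vector of $Q^L_{\star,\mu V_x}$.

The operator $V\mapsto\max_{\mathbf a}Q^L_{\star,\mu V}$ is a monotone $\gamma$-contraction. By (2), its fixed point $\bar V$ satisfies
$$\sup(V^*/H-\bar V)^+\le\gamma^L+\gamma\sup(V^*/H-\bar V)^+.$$
Hence some $\bar x=\mathsf T\bar x$ has $V_{\bar x}=\bar V\ge V^*/H-H\gamma^L$.

**Algorithm.** Let $R_i^L$ be the reward in the first $L$ rounds of segment $i$, and put $\Psi_i=\Psi(s_i,\mathbf a_i)$. The response
$$Y_i(x)=R_i^L/H+V_x(s'_i)\,\mathbb I(T_i\le L)$$
is bounded by $2L$, is $1$-Lipschitz in $x$, and has conditional mean $\Psi_i^\top\mathsf Tx$. All responses are observed unless some episode exceeds $L$ rounds. That has probability at most $\delta/8$, and the algorithm may then act arbitrarily.

Let $\Omega_k=I+\sum_i\Psi_i\Psi_i^\top$ and $\hat x_k(x)=\Omega_k^{-1}\sum_i\Psi_iY_i(x)$, with sums over earlier episodes. Apply Fact B.6 on a net of mesh $1/(KL)$, and extend by Fact B.5(i). With probability at least $1-\delta/2$, no episode exceeds $L$ rounds and, for all $k$ and $\|x\|\le N$,
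$$\|\hat x_k(x)-\mathsf Tx\|_{\Omega_k}\le r:=C'LN\log(KLN/\delta),$$
where $C'$ is an absolute constant. In episode $k$, choose $x_k$ to maximize $V_x(s_1^k)$ subject to $\|x\|\le N$ and $\|x-\hat x_k(x)\|_{\Omega_k}\le r$. Play plans maximizing $\Psi^\top x_k$.

**Regret.** The vector $\bar x$ satisfies the constraints, so $V_{x_k}(s^k_1)\ge V^*(s_1^k)/H-H\gamma^L$. With $V_k=V_{x_k}$, the residuals satisfy
$$\tau_i^+\le|\Psi_i^\top(x_k-\mathsf Tx_k)|+\gamma^L\le2r\|\Psi_i\|_{\Omega_k^{-1}}+\gamma^L.$$
By Fact B.5(iii), $\sum_i\|\Psi_i\|_{\Omega_k^{-1}}\le L\sqrt{2KN\log(1+KL)}$. Finally, $HK\gamma^L\le1$, and both $H$ and $\log(8K/\delta)$ are at most $L$. Lemma B.1 gives $\mathcal R_K\le L^{CAd^2}\sqrt K$. ∎

### D.2 Proof of Theorem 5.2

The instance is a combination lock. A random clock makes it costly to test the letters of the code separately.

**Construction.** The actions are the pairs $(l,u)\in[n]\times[4]$, with *index* $l$, and an action *cash*, with index $n+1$. Apart from the initial state, a state is a triple $(\kappa,t,\sigma)$ consisting of:

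- a code $\kappa\in[4]^n\cup\{0\}$;
- a clock $t\in\{0,1\}$;
- a status $\sigma\in\{\text{live},\text{dead},\text{won},\text{lost}\}$.

The unknown model fixes the code. In round $0$, every action earns zero and leads to clock $1$ and status live. Afterwards a clock at $1$ stays there with probability $1/2$, and a clock at $0$ stays at $0$. Round $h\ge1$ is therefore played with probability $2^{-h}$, and its clock has mean $2^{1-h}$.

Put $\epsilon=\frac18\sqrt{8^n/K}\le\frac18$. Action $(l,u)$ turns live into dead if $u\ne\kappa_l$. Cash turns live into won with probability $1/2+\epsilon$, turns dead into won with probability $1/2$, and otherwise turns either into lost. No other status changes occur. With code $0$, live behaves as dead.

An action of index $l$ earns
$$\tfrac12\big(1-(t-2^{1-l})^2\big)+\tfrac12\mathrm{val}(\sigma),$$
where $\mathrm{val}$ is $1$ for won, $0$ for lost, and $1/2$ otherwise.

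Let $\phi(s,a)$ list the eight probabilities of the next pair $(t,\sigma)$, followed by the reward, all divided by $\sqrt2$ and padded with zeros to dimension $16$. This map does not depend on the model. The model with code $\kappa$ has $\mu_{(t,\sigma)}=\sqrt2\,\delta_{(\kappa,t,\sigma)}$, its other measures are zero, and $\theta=\sqrt2\,\mathbf e_9$. All the norm conditions hold.

**Costs of plans.** There are no data-bursts, so the learner uses a single plan in each episode. Call it *regular* if its action in round $h$ has index $h$ for all $1\le h\le n+1$. A regular plan spells a word in $[4]^n$. Let $N_\kappa$ count the regular plans that spell $\kappa$, and let $N_{\mathrm{irr}}$ count the irregular plans.

In round $h$, the expected clock reward is a constant minus $\frac12(2^{1-h}-2^{1-l})^2$. Under code $0$, the expected status reward does not depend on the plan. An irregular plan then has regret at least
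$$\tfrac12\,2^{-n-1}4^{-n}=8^{-n}/4.$$

Under a code $\kappa\ne0$, compare with the plan that spells $\kappa$ and then cashes forever. This plan maximizes the expected clock reward. Every regular plan spelling another word has regret at least
$$\frac\epsilon2\sum_{h\ge n+2}2^{-h}=\epsilon2^{-n-2}.$$

**Information.** If the expected regret under code $0$ exceeds $2^{n/2}\sqrt K$, the theorem holds. Otherwise, since $K\ge2^{16n+4}$,
$$\mathbb E_0N_{\mathrm{irr}}\le4\cdot8^n2^{n/2}\sqrt K\le8^{-n}K/2.$$
Choose $\kappa$ with $\mathbb E_0N_\kappa\le4^{-n}K$.

The feedback of an episode is determined by its plan, its length, its clock path, and the outcome of its first cash action after round $0$. Only this outcome depends on the code, and it contributes divergence at most $4\epsilon^2$. For a regular plan, it distinguishes $\kappa$ from $0$ only if the plan spells $\kappa$ and round $n+1$ is reached. Hence
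$$\mathrm{KL}(P_0\|P_\kappa)\le4\epsilon^2\big(\mathbb E_0N_{\mathrm{irr}}+2^{-n-1}\mathbb E_0N_\kappa\big)\le4\epsilon^28^{-n}K=\frac1{16}.$$
Pinsker's inequality gives
$$\mathbb E_\kappa(N_\kappa+N_{\mathrm{irr}})\le K\Big(\frac14+\frac1{16}+\frac14\Big)\le\frac{3K}4.$$
The expected regret under code $\kappa$ is therefore at least $(K/4)\,\epsilon2^{-n-2}=2^{-7}2^{n/2}\sqrt K$. ∎
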